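\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\newcommand{\SI}{\mathrm{SI}}

\title{On minimax kernel design for regularized LTI system identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust control describes an unknown system by a nominal model and a bounded uncertainty. The simulation induced (SI) kernel replaces the bounded uncertainty by a Gaussian one. In this paper, we show that the replacement costs only an absolute constant. We consider scalar discrete-time systems started at rest, white Gaussian noise of known variance, and an uncertainty with a known bound on a known simply connected domain containing the closed unit disc. For every open-loop input, record length and frequency-weighted quadratic loss, some kernel estimator has worst-case risk at most $100$ times the minimax risk over all estimators. When the domain is a centered disc, the minimax risk lies between $V/170$ and $V$, where $V$ is the integrated posterior variance of an explicit SI kernel. One explicit estimator has risk at most $V$ for all weights at once. In contrast, when the prior knowledge is an amplitude bound on the impulse response, every kernel can lose an unbounded factor.
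\end{abstract}

\section{Introduction}

A linear time-invariant (LTI) system cannot be identified from a finite noisy record without some prior knowledge. There are two traditional routes to express it. One route gives a hard bound: the system is a nominal model perturbed by an uncertainty of bounded gain and decay rate \cite{HJN91,ZDG96}. The other route treats the perturbation as random, as in stochastic embedding \cite{GGN92} and in the kernel-based regularization method (KRM) \cite{PN10,COL12,PDCDL14}. The first gives guarantees for every admissible system. The second gives an estimate and an error bar in closed form. How the two routes compare is a long-standing question, see e.g., \cite{NG95}.

Chen \cite{Chen18} made the passage from prior knowledge to kernels systematic in two ways. From a machine learning perspective, one specifies the amplitude and the variation of the impulse response and obtains an amplitude modulated locally stationary (AMLS) kernel. From a system theory perspective, one takes the multiplicative uncertainty configuration of robust control, lets the uncertainty be modulated white noise, and obtains a simulation induced (SI) kernel. The aim in both cases is to embed the prior knowledge in the kernel. Whether the embedding loses anything was left open. In particular, a nonlinear estimator that uses the hard bound itself might be far more accurate than any kernel estimator.

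Existing results do not settle this issue. Linear estimators are nearly minimax for diagonal problems \cite{Pinsker80,DLM90} and for a single linear functional \cite{Donoho94}, but a finite convolution experiment with a weighted loss is neither. For general observations, the closest result known to us is due to Juditsky and Nemirovski \cite{JN18}. For a set defined by $K$ centered quadratic constraints, they show that a linear estimator is minimax within a factor logarithmic in $K$ and in the ratio of the prior size to the risk. A hard bound has one constraint at each frequency, and that factor also diverges as the data improve. In system identification, minimax rates and sample complexities have been derived under assumptions on the input \cite{Gold98,TBPR17,PS22}. Frequentist error bounds for kernel estimators have been derived from a bound on the kernel norm of the true system, see e.g., \cite{FST21} and the discussion in \cite{YS23}, without a matching lower bound for the given experiment.

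In this paper, we determine what the embedding loses. The setting is that of \cite{Chen18} in discrete time: a scalar system at rest, a known input, and white Gaussian noise. We take the prior knowledge and the noise variance as given, and use frequency-weighted quadratic losses. The two perspectives then behave differently. For an amplitude bound, there are experiments in which every kernel loses an arbitrarily large factor (Proposition \ref{prop:envelope}). For the hard bound of robust control, we prove the following.
\begin{itemize}
\item When the uncertainty is bounded on a simply connected domain, a kernel designed for the experiment and the loss is minimax among all estimators within a factor $100$ (Theorem \ref{thm:kernel}).
\item When the domain is a centered disc, i.e., a decay rate $\lambda$ is given, the posterior variance of an explicit SI kernel determines the minimax risk within a factor $170$. An average of SI estimates over delays has worst-case mean square error at most this variance at every frequency (Theorem \ref{thm:si}).
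\item Without the averaging, the SI kernel loses at most a factor of order $\log^2\frac1{1-\lambda}$. For an unweighted uncertainty, no kernel fixed before the experiment and the loss can improve this order (Theorem \ref{thm:fixed}).
\end{itemize}
The constants $100$ and $170$ do not depend on the input, the record length, the noise level, the nominal model, the domain or the weights. No excitation condition is needed.

The paper is arranged as follows. Section \ref{sec:krm} states the problem. Sections \ref{sec:ml} and \ref{sec:st} treat the two perspectives. Section \ref{sec:case} applies the results to the two standard first order kernels, and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

\section{LTI System Identification and Minimax Kernel Design}\label{sec:krm}

\subsection{Impulse Response Estimation}

Consider the causal and stable system
\begin{equation}\label{eq:sys}
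y(t)=(g*u)(t)+v(t),\qquad t=0,\dots,N-1.
\end{equation}
The real input $u$ is deterministic and known, with $u(t)=0$ for $t<0$. The $v(t)$ are independent $\mathcal N(0,\sigma^2)$ with known $\sigma>0$. We write transfer functions in the delay variable $z=q^{-1}$, so that $G(z)=\sum_{t\ge0}g(t)z^t$. Stable means $g\in\ell^1$.

Let $\D$ be the open unit disc, $\T$ its boundary, and $m$ the uniform probability measure on $\T$. Let $H^\infty_\R$ be the space of bounded analytic functions on $\D$ with real Taylor coefficients, and $\B$ its closed unit ball.

\subsection{Kernel-based Regularization Method}

Given a nominal model $G^0$ and a positive semidefinite kernel $k$, put $\bar y=y-g^0*u$. The KRM estimate $\hat G_k$ has impulse response
\begin{equation}\label{eq:krm}
g^0+\arg\min_{d\in\mathcal H_k}\ \sum_{t=0}^{N-1}\big(\bar y(t)-(d*u)(t)\big)^2+\sigma^2\|d\|_{\mathcal H_k}^2,
\end{equation}
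where $\mathcal H_k$ is the reproducing kernel Hilbert space of $k$. It is the posterior mean when $g$ is Gaussian with mean $g^0$ and covariance $k$. The kernel is called stable if $\mathcal H_k\subset\ell^1$, which holds when $\sum_{t,s}|k(t,s)|<\infty$ \cite{PDCDL14}.

We denote by $p_k(z)$ the posterior variance of $G(z)$, $z\in\T$, under this Gaussian model. It is available in closed form and does not depend on $y$.

\subsection{Kernel Design}

Let the prior knowledge be that $G$ belongs to a set $\G$. Let $\mu$ be any finite positive measure on $\T$. An estimator is a Borel map $y\mapsto\hat G\in L^2(\mu)$. Define
\begin{equation}\label{eq:risk}
R(\hat G)=\sup_{G\in\G}\E\int|\hat G-G|^2d\mu,\qquad
R^*=\inf_{\hat G}R(\hat G),\qquad V(k)=\int p_k\,d\mu .
\end{equation}
The choice $\mu=m$ gives the squared error of the impulse response. A spectral measure gives the simulation error for a new input, and a point mass gives the error at one frequency.

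The ratio $R(\hat G_k)/R^*$ measures how much is lost by embedding $\G$ in $k$. The design problem is to keep this ratio bounded, whatever the experiment.

\section{A Machine Learning Perspective}\label{sec:ml}

The amplitude factor $b(t)$ of an AMLS kernel corresponds to the hard bound $|g(t)|\le b(t)$. This set is convex and symmetric, and it looks well suited to a quadratic penalty. However, the loss can be unbounded even for a rectangular $b$ (proof given in the Appendix).

\begin{Proposition}\label{prop:envelope}
Let $r\ge2$, $n=3^r$, $\mu=m$, $\sigma=1$, and
\[
\G=\{G:\ |g(t)|\le1\text{ for }t<n,\ g(t)=0\text{ for }t\ge n\}.
\]
There are an input and a record length for which every affine estimator, and hence every $\hat G_k$, satisfies $R(\hat G)\ge c\sqrt{r/\log r}\,R^*$. Here $c>0$ is an absolute constant.
\end{Proposition}

Hence the results of the next section cannot follow from convexity, symmetry and the convolution structure alone.

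\section{A System Theory Perspective}\label{sec:st}

We now take
\begin{equation}\label{eq:class}
\G=\{G^0+\gamma W\cdot(f\circ\psi):\ f\in\B\}.
\end{equation}
Here $G^0$ and $W$ are real stable transfer functions and $\gamma>0$. The function $\psi$ has real Taylor coefficients, is analytic near $\overline\D$, and satisfies $|\psi|<1$ on $\overline\D$. The choice $W=G^0$ gives the multiplicative uncertainty $G^0(1+\Delta)$, and $W=1$ gives the additive one.

For $\psi(z)=\lambda z$ with $0<\lambda<1$, the uncertainty $\Delta$ is any real function analytic and bounded by $\gamma$ on $|z|<1/\lambda$. This is the class of \cite{HJN91}. More generally, let $\psi$ be the normalized Riemann map of a simply connected domain that is symmetric about the real axis and contains $\overline\D$. Then $\Delta$ is any real function analytic and bounded by $\gamma$ on that domain. In this way one can confine the poles of $\Delta$ to a neighborhood of a real segment, or to a region with a minimum damping ratio and decay rate.

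\subsection{Sketch of the Idea}

Let $U(z)=\sum_{t<N}u(t)z^t$ and define
\begin{equation}\label{eq:AB}
Af=\text{the first $N$ Taylor coefficients of }\gamma\sigma^{-1}UW(f\circ\psi),\qquad
Bf=\gamma W(f\circ\psi)\big|_\T .
\end{equation}
The problem is then to estimate $Bf\in L^2(\mu)$ from $Y=\bar y/\sigma=Af+\nu$, where $\nu\sim\mathcal N(0,I_N)$ and $f\in\B$.

A kernel corresponds to a Gaussian uncertainty $\sum_i\xi_iF_i$. Even when its variance is at most one everywhere on $\T$, its maximum is usually large. Scaling the whole process down until it fits in $\B$ costs a logarithm. Instead, we build it by a random walk and attenuate each step only at those frequencies where the walk is near the bound. The attenuation is done by an analytic multiplier, which is a causal filter and thus commutes with the experiment. This leads to the following lower bound.

\begin{Proposition}\label{prop:transfer}
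Consider (\ref{eq:class}). Let $F_1,\dots,F_r\in H^\infty_\R$ satisfy $\|\sum_ix_iAF_i\|^2\le S\|x\|^2$ for all $x\in\R^r$.
\begin{enumerate}
\item[(a)] Suppose $\sum_i|F_i|^2\le1$ on $\T$. Then $R^*\ge\frac1{100}\sum_i\|BF_i\|^2$ if $S=1$, and $R^*\ge\frac1{105}\sum_i\|BF_i\|^2$ if $S=2$.
\item[(b)] For each $\kappa\in(0,1)$ there is $\Gamma_\kappa$, depending only on $\kappa$, such that $S=1$ and $\sum_i|F_i|^2\le\Gamma_\kappa^{-2}$ on $\T$ imply $R^*\ge\kappa\sum_i\|BF_i\|^2$.
\end{enumerate}
\end{Proposition}

\begin{Remark}
The multiplier is a version of the analytic cut-off functions used by Bourgain \cite{Bourgain84} and Kislyakov \cite{Kis92} in their work on the disc algebra. Random walks constrained to a convex body are familiar from discrepancy theory \cite{LM15}. The additional difficulty here is statistical: the multipliers are random and may reveal the hidden coordinates through the data. We control this by generating the coordinates in increasing order of their contribution to the loss.
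\end{Remark}

\subsection{Minimax Kernels}

If $d=g-g^0$ were known, the best kernel would be $d(t)d(s)$ \cite{COL12}. The guideline of \cite{Chen18} is to imitate this kernel using the prior knowledge. To make the guideline precise, let $d_f$ be the impulse response of $\gamma W(f\circ\psi)$. For a probability measure $\pi$ on $\B$, put
\begin{equation}\label{eq:kpi}
k_\pi(t,s)=\int d_f(t)d_f(s)\,d\pi(f).
\end{equation}

\begin{Theorem}\label{thm:kernel}
Consider (\ref{eq:sys}) and (\ref{eq:class}), with any $u$, $N$, $\sigma$ and $\mu$. The concave function $\pi\mapsto V(k_\pi)$ has a maximizer $\pi^*$. The kernel $k^*=k_{\pi^*}$ is stable, $\hat G_{k^*}$ is minimax among affine estimators, and
\[
R^*\le R(\hat G_{k^*})=V(k^*)\le100\,R^*.
\]
\end{Theorem}

The identification of the best affine estimator with a Bayes estimator is classical. The content of the theorem is the last inequality: no nonlinear estimator can reduce the worst-case root mean square error by more than a factor of ten.

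\subsection{Minimax Property of SI Kernels}

From now on let $\psi(z)=\lambda z$ and $\beta=1-\lambda^2$. Let $g_W$ be the impulse response of $W$, and define
\begin{equation}\label{eq:si}
k^\SI(t,s)=\sum_{j=0}^{\min\{t,s\}}b(j)^2g_W(t-j)g_W(s-j),\qquad b(t)=\gamma\sqrt{1-\lambda^2}\,\lambda^t .
\end{equation}
For $W=G^0$, this is the SI kernel of \cite{Chen18} with zero initial state and amplitude $b$. It does not depend on the experiment or the loss. Write $p=p_{k^\SI}$.

For $j\ge0$, delay the residual by $j$ samples, that is, replace $\bar y(t)$ by $\bar y(t-j)$ with zeros inserted at the start. Apply (\ref{eq:krm}) with $k^\SI$ and the same input to these $N$ numbers, and let $\hat D_j$ be the transfer function of the minimizer $d$. The \emph{shift-averaged} estimator is
\begin{equation}\label{eq:avg}
\tilde G(z)=G^0(z)+(1-\lambda^2)\sum_{j=0}^{N-1}\lambda^{2j}z^{-j}\hat D_j(z),\qquad z\in\T .
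\end{equation}
It resembles cycle spinning in wavelet denoising \cite{CD95}.

\begin{Theorem}\label{thm:si}
Consider (\ref{eq:sys}) and (\ref{eq:class}) with $\psi(z)=\lambda z$, and any $u$, $N$ and $\sigma$. Then the following results hold.
\begin{enumerate}
\item[(a)] For every $G\in\G$ and $z\in\T$, we have $\E|\tilde G(z)-G(z)|^2\le p(z)$.
\item[(b)] For every $\mu$,
\[
\frac{V(k^\SI)}{170}\le R^*\le R(\hat G_{k^*})\le R(\tilde G)\le V(k^\SI).
\]
\item[(c)] For each $\kappa\in(0,1)$ there is $C_\kappa$, depending only on $\kappa$, such that $R^*\ge\kappa V(C_\kappa^{-2}k^\SI)$ for every $\mu$.
\end{enumerate}
\end{Theorem}

Thus the Bayesian error bar of the SI kernel is a worst-case guarantee under the hard bound, and no estimator improves it by more than an absolute factor.

\begin{Remark}
The constant one in (a) is sharp: for $u=0$, we have $p=\gamma^2|W|^2$ and $R^*=V(k^\SI)$. By (b) and (c), the constant $170$ is replaced by $1+o(1)$ along any sequence of problems for which $V(ck^\SI)/V(k^\SI)\to1$ for every fixed $c\in(0,1)$. Along such a sequence, $\tilde G$ is asymptotically exactly minimax.
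\end{Remark}

\begin{Remark}
The estimate $\tilde G$ is a frequency response and need not be causal. For $\mu=m$, discarding its coefficients at negative times only reduces the error. For general $\mu$, the causal and stable estimate $\hat G_{k^*}$ is at least as good.
\end{Remark}

\begin{Remark}
Part (b) also applies to input design. An input that minimizes $V(k^\SI)$ over any set of open-loop inputs, used with $\tilde G$, is within a factor $170$ of the best pair of input and estimator for the worst-case problem.
\end{Remark}

\subsection{Kernels Fixed in Advance}

The kernel $k^*$ depends on the experiment and the loss, and $\tilde G$ modifies the KRM. We now ask what happens if neither is allowed.

\begin{Theorem}\label{thm:fixed}
Let $\psi(z)=\lambda z$ and $\Lambda=1+\frac1\pi\log\frac1\beta$.
\begin{enumerate}
\item[(a)] For every experiment, every $G\in\G$ and $z\in\T$,
\[
\E|\hat G_{k^\SI}(z)-G(z)|^2\le(1+\Lambda^2)\,p(z).
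\]
Hence $R(\hat G_{k^\SI})\le170(1+\Lambda^2)R^*$ for every $\mu$.
\item[(b)] Let $G^0=0$, $W=1$ and $\gamma=\sigma=1$. For every stable kernel $k$,
\[
\sup_{u,N,\mu}\frac{R(\hat G_k)}{R^*}\ge\Big(\frac1{14}\log\frac1\beta-1\Big)_+^2 .
\]
Impulsive inputs and point masses $\mu$ suffice in the supremum.
\end{enumerate}
\end{Theorem}

In the setting of (b), the SI kernel therefore has the best possible order as $\lambda\to1$ among all fixed stable kernels.

\section{A Case Study: The TC and DC Kernels}\label{sec:case}

The diagonal/correlated (DC) kernel \cite{COL12} can be written as $k^{\rm DC}(t,s)=c\lambda^{t+s}\rho^{|t-s|}$ for $t,s\ge0$. The tuned/correlated (TC) kernel is the case $\rho=\lambda$. Theorem \ref{thm:si} identifies a hard bound that these kernels represent.

\begin{Corollary}\label{cor:dc}
Let $c>0$, $|\rho|\le\lambda<1$, $\lambda>0$ and $\gamma^2=c(1-\rho^2)/(1-\lambda^2)$. Let $\G$ consist of the real $G$ analytic on $|z|<1/\lambda$ that satisfy $|(1-\lambda\rho z)G(z)|\le\gamma$ there. Then, for every $u$, $N$, $\sigma$ and $\mu$,
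\[
V(k^{\rm DC})/850\le R^*\le V(k^{\rm DC}).
\]
\end{Corollary}

\begin{Example}
Consider a lightly damped uncertainty with $\lambda=0.999$. The squared norm of $g-g^0$ in the space of $k^\SI$ can be as large as $1/\beta$ on $\G$. The usual argument based on this norm bounds the root mean square error by $\sqrt{p(z)/\beta}\approx22.4\sqrt{p(z)}$. Theorem \ref{thm:fixed} gives $3.2\sqrt{p(z)}$ for the same estimator. Theorem \ref{thm:si} gives $\sqrt{p(z)}$ after shift averaging, and shows that no estimator can guarantee $\sqrt{p(z)}/14$. These statements hold for every input and record length.
\end{Example}

\section{Conclusion}\label{sec:conc}

We have measured kernel design against the best possible use of the prior knowledge. In the setting (\ref{eq:sys}) with quadratic loss, the findings are as follows.
\begin{itemize}
\item Machine learning perspective: an amplitude bound cannot always be embedded in a kernel at bounded cost.
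\item System theory perspective: the hard bound (\ref{eq:class}) can always be embedded at bounded cost. For a given decay rate, the SI kernel (\ref{eq:si}) gives the minimax risk up to an absolute constant, and (\ref{eq:avg}) attains it in the same sense.
\end{itemize}
We have not optimized the constants. Unknown hyper-parameters, feedback experiments, multivariable or continuous-time systems, and the $H^\infty$ loss are not covered.

\appendix
\section{Appendix}

Throughout, $L^2(\mu)$ is regarded as a real Hilbert space. A function on $\T$ is even if it is invariant under $\zeta\mapsto\bar\zeta$. Boundary relations hold almost everywhere, and integrals with no stated measure are with respect to $m$.

\subsection*{Proof of Proposition \ref{prop:envelope}}

For $k\in\mathbb Z_n$, let $c_k(g)=n^{-1}\sum_{t<n}g(t)e^{-2\pi ikt/n}$. We divide the loss by $n$, so that it becomes $\sum_k|c_k(\hat g-g)|^2$. Put $\Theta=\{\pm3^j:0\le j<r\}$. Let $\sigma_k=r^{-1/2}$ on $\Theta$ and $\sigma_k=1/(nr)$ elsewhere.

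Let $\bar u$ be the real $n$-periodic sequence with $c_k(\bar u)=n^{-3/2}/\sigma_k$. Take $u(t)=\bar u(t)/\sqrt M$ for $t\ge0$ and $N=(M+1)n$. The last $M$ periods give the observations $c_k(g)+\sigma_k\nu_k$, where $(\nu_k)$ is the unitary Fourier transform of standard white noise. Their information form $\sum_k|c_k(g)|^2/\sigma_k^2$ is positive definite. The first period adds a fixed form divided by $M$. For large $M$, the total information is thus at most twice that of the last $M$ periods.

\emph{Affine estimators.} Let $g(t)=\cos(2\pi3^jt/n+\varphi)$ for $t<n$, with $j$ and $\varphi$ uniform and independent. The $c_k(g)$, $k\in\Theta$, are centered and uncorrelated, with variance $1/(4r)$. The average risk of an affine estimator depends only on these moments, so it is at least the Gaussian Bayes risk. This is at least $2r/(4r+2r)=1/3$.

\emph{A nonlinear estimator.} Define $\|c\|_*=\max_{k\in\Theta}|c_k|+\sum_{k\notin\Theta}|c_k|$. Choose a member $\hat g$ of the class whose coefficients are closest to the observations in this norm, and put $d=\hat g-g$. Then $\|c(d)\|_*\le2\|(\sigma_k\nu_k)\|_*$, so $\E\|c(d)\|_*^2=O(\log r/r)$.

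We use Sidon's argument \cite{Zygmund}. The Riesz product $\prod_j(1+\cos(2\pi3^jt/n+\varphi_j))$ is nonnegative. By uniqueness of balanced ternary expansions, it has mean one and coefficient $e^{\pm i\varphi_j}/2$ at $\pm3^j$, and all its coefficients have modulus at most one. Pair it with $d$, taking $\varphi_j=\arg c_{3^j}(d)$. Since $|d|\le2$,
\[
\sum_j|c_{3^j}(d)|\le2+\sum_{k\notin\Theta}|c_k(d)| .
\]
Hence $\sum_k|c_k(d)|^2\le\|c(d)\|_*(4+3\|c(d)\|_*)$, whose expectation is $O(\sqrt{\log r/r})$. \qed

\subsection*{Proof of Proposition \ref{prop:transfer}}

Three lemmas are needed. The first one is where causality and the initial rest are used.

\begin{Lemma}\label{lem:dom}
Let $F\in H^\infty_\R$. There is a continuous even $w_{A,F}\ge0$ on $\T$, strictly positive unless $AF=0$, such that
\[
\int w_{A,F}=\|AF\|^2,\qquad \|A(\phi F)\|^2\le\int|\phi|^2w_{A,F}\quad\text{for all }\phi\in H^\infty_\R .
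\]
The same holds with $B$ in place of $A$.
\end{Lemma}

\begin{proof}
Let $a(z)$ be the polynomial with coefficient vector $AF$. Then $A(\phi F)$ consists of the first $N$ coefficients of $(\phi\circ\psi)a$. Thus $\|A(\phi F)\|^2\le\int|\phi\circ\psi|^2d\mu'$ with $d\mu'=|a|^2dm$, a measure of mass $\|AF\|^2$. For $B$, the same relation holds with equality and $d\mu'=|BF|^2d\mu$.

Let $\mathcal P_x$ be the Poisson kernel at $x\in\D$. Since $|\phi(x)|^2\le\int|\phi|^2\mathcal P_x$, the function $\int\mathcal P_{\psi(z)}\,d\mu'(z)$ has all the required properties except possibly evenness. As $|\phi|$ is even, we may take its even part.
\end{proof}

\begin{Lemma}\label{lem:cut}
Let $w>0$ be continuous and even. There is $\alpha\in L^2(\T)$ with $\int\alpha^2\le2\int w$ and the following property. For every bounded even $\eta\ge0$, there is $\phi\in H^\infty_\R$ with
\[
|\phi|\le\frac{\sqrt3}{1+\eta},\qquad \int|1-\phi|^2w\le2\int\eta^2\alpha^2 .
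\]
\end{Lemma}

\begin{proof}
Let $\mathcal C$ be harmonic conjugation, which has norm one on $L^2(\T)$ and maps even functions to odd ones. The map $\alpha\mapsto(w+(\mathcal C\alpha)^2/2)^{1/2}$ on the real even functions in $L^2$ has Lipschitz constant $2^{-1/2}$. Its fixed point satisfies
\[
\alpha^2\ge w,\qquad(\mathcal C\alpha)^2\le2\alpha^2,\qquad\int\alpha^2\le\int w+\frac12\int\alpha^2 .
\]
The functions $\Phi_1=\alpha+i\mathcal C\alpha$ and $\Phi_2=\alpha\eta+i\mathcal C(\alpha\eta)$ belong to the Hardy space $H^2$ and have real coefficients. The real part of $\Phi_1+\Phi_2$ is at least $\min\sqrt w>0$ in $\D$. Hence $\phi=\Phi_1/(\Phi_1+\Phi_2)\in H^2$.

On $\T$, we have $|\Phi_1|\le\sqrt3\alpha$ and $|\Phi_1+\Phi_2|\ge\alpha(1+\eta)$. This gives the first bound, and so $\phi\in H^\infty_\R$. Also $|1-\phi|^2w\le|\Phi_2|^2w/\alpha^2\le|\Phi_2|^2$, and $\int|\Phi_2|^2\le2\int\alpha^2\eta^2$.
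\end{proof}

Consider independent uniform signs $s_{il}$, $1\le i\le r$, $1\le l\le L$. Order them by blocks $i=r,r-1,\dots,1$, and by $l$ within a block. For $\varepsilon>0$, put
\[
\delta(\varepsilon)=\tfrac14(e^{12\varepsilon}-1)^2(e^{12\varepsilon}+2).
\]

\begin{Lemma}\label{lem:walk}
Let $F_i\in H^\infty_\R$ satisfy $\sum_i|F_i|^2\le1$, let $w_i>0$ be continuous and even, and let $\delta>\delta(\varepsilon)$. For all large $L$, there are $\phi_{il}\in H^\infty_\R$, each depending only on the signs that precede $s_{il}$, such that
\begin{equation}\label{eq:walk}
f=\sqrt{\varepsilon/L}\sum_{i,l}s_{il}\phi_{il}F_i\in\B,\qquad|\phi_{il}|^2\le3,\qquad\E\int|1-\phi_{il}|^2w_i\le\delta\int w_i .
\end{equation}
\end{Lemma}

\begin{proof}
Number the steps $k=1,\dots,rL$ in the given order. Let $f_k$ be the partial sums, with $f_0=0$, and put $\eta_k=|f_k|^2/(1-|f_k|^2)$. At step $k=(i,l)$, take $\phi_{il}$ from Lemma \ref{lem:cut} with $w=w_i$ and $\eta=\eta_{k-1}$.

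There are finitely many outcomes, so we may fix $\zeta\in\T$ outside one null set. Put $\tau_k=\sqrt{3\varepsilon/L}\,|F_i(\zeta)|$. Then $\sum_k\tau_k^2\le3\varepsilon$ and $\tau_k\le\sqrt{3\varepsilon/L}\le1/4$ for large $L$.

Write $x=f_{k-1}(\zeta)$, $\eta=\eta_{k-1}(\zeta)$ and $\tau=\tau_k$. The next value is $x+sd$, where $s$ is the new sign and $|d|\le\tau(1-|x|^2)$. Direct calculation gives
\[
1-|x+sd|^2=(1-|x|^2)(1-a-sb),\qquad0\le a\le\frac{\tau^2}{1+\eta},\quad b^2\le\frac{4\tau^2\eta}{1+\eta},
\]
with $a=(1+\eta)|d|^2$ and $b=2(1+\eta)\operatorname{Re}(\bar xd)$. In particular, $1-a-sb\ge7/16$. By induction $\|f_k\|_\infty<1$ and $\eta_k$ is bounded, so the construction is well defined and $f\in\B$.

Next, $(1+\eta_k)/(1+\eta)=1+sb+a+b^2+O(\tau^3)$, with an absolute implied constant. Averaging over $s$ gives
\begin{align*}
\E_s(\eta_k-\eta)&\le\tau^2(1+4\eta)+O(\tau^3)(1+\eta),\\
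\E_s(\eta_k-\eta)^2&\le4\tau^2\eta(1+\eta)+O(\tau^3)(1+\eta)^2,\\
\E_s(\eta_k^2-\eta^2)&\le\tau^2(6\eta+12\eta^2)+O(\tau^3)(1+\eta)^2 .
\end{align*}
Thus $X_k=(1,\E\eta_k,\E\eta_k^2)^T$ satisfies $X_k\le(I+\tau_k^2M_L)X_{k-1}$ entrywise. Here $M_L$ has nonnegative entries, does not depend on $\zeta$ or $k$, and tends to
\[
M=\begin{bmatrix}0&0&0\\1&4&0\\0&6&12\end{bmatrix}
\]
as $L\to\infty$. It follows that $X_k\le e^{3\varepsilon M_L}(1,0,0)^T$. Solving the triangular system shows that the last entry of $e^{3\varepsilon M}(1,0,0)^T$ is $\delta(\varepsilon)/4$. So $\E\eta_k(\zeta)^2\le\delta/4$ for large $L$, uniformly in $k$ and $\zeta$.

The function $\alpha$ in Lemma \ref{lem:cut} depends only on $w_i$ and is not random. Therefore $\E\int|1-\phi_{il}|^2w_i\le2(\delta/4)\int\alpha^2\le\delta\int w_i$.
\end{proof}

\emph{Part (a).} A real orthogonal transformation of $(F_1,\dots,F_r)$ preserves the hypotheses and $\sum_i\|BF_i\|^2$. We may thus assume that the $BF_i$ are orthogonal and, after discarding those that vanish, that $c_i=\|BF_i\|^2$ satisfy $c_1\ge\dots\ge c_r>0$. Take as a prior on $\B$ the law of $f$ in Lemma \ref{lem:walk}, with $w_i=w_{B,F_i}$.

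Put $\xi_i=L^{-1/2}\sum_ls_{il}$. Each sign is independent of its multiplier and of all earlier terms, so different steps are orthogonal in mean square. By Lemma \ref{lem:dom} and (\ref{eq:walk}),
\begin{equation}\label{eq:close}
\E\Big\|Bf-\sqrt\varepsilon\sum_i\xi_iBF_i\Big\|^2
=\frac\varepsilon L\sum_{i,l}\E\|B((1-\phi_{il})F_i)\|^2\le\delta\varepsilon\sum_ic_i .
\end{equation}
Couple each $\xi_i$ to a standard normal $\xi_i'$ by the quantile coupling, using independent auxiliary variables. By the central limit theorem and equality of second moments, $\E(\xi_i-\xi_i')^2\to0$ as $L\to\infty$.

Fix $n\le r$, and let $s_{>n}$ denote the signs of the blocks $i>n$. These blocks come first, so $s_{>n}$ determines their contribution to $f$. Let $X$ be the image under $A$ of the remaining blocks. By orthogonality and Lemma \ref{lem:dom},
\[
\E\|X\|^2=\frac\varepsilon L\sum_{i\le n}\sum_l\E\|A(\phi_{il}F_i)\|^2\le3\varepsilon Sn .
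\]
The vector $\xi'_{\le n}=(\xi_1',\dots,\xi_n')$ is independent of $s_{>n}$. The data processing inequality and the Gaussian channel bound \cite{CT06} then give, for the mutual information,
\begin{equation}\label{eq:info}
I(\xi'_{\le n};Y)\le I(\xi'_{\le n};Y\mid s_{>n})\le I(X;X+\nu\mid s_{>n})\le\tfrac12\E\|X\|^2\le\tfrac32\varepsilon Sn .
\end{equation}

Let $\hat h(Y)$ be any estimator of $Bf$ with finite risk. Define $\hat\xi_i=\langle\hat h,BF_i\rangle/(\sqrt\varepsilon c_i)$ and $D_n=\sum_{i\le n}\E(\hat\xi_i-\xi_i')^2$. The Gaussian rate-distortion bound \cite{CT06} is $I(\xi'_{\le n};Y)\ge\frac n2\log(n/D_n)$. Hence $D_n\ge\vartheta n$ for all $n$, with $\vartheta=e^{-3\varepsilon S}$. By Bessel's inequality and summation by parts, with $c_{r+1}=0$,
\begin{equation}\label{eq:abel}
\E\Big\|\hat h-\sqrt\varepsilon\sum_i\xi_i'BF_i\Big\|^2\ge\varepsilon\sum_n(c_n-c_{n+1})D_n\ge\vartheta\varepsilon\sum_ic_i .
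\end{equation}
Combine (\ref{eq:close}) and (\ref{eq:abel}) by the triangle inequality, and let $L\to\infty$. We obtain
\begin{equation}\label{eq:lower}
R^*\ge\varepsilon\big(\sqrt\vartheta-\sqrt\delta\big)_+^2\sum_ic_i .
\end{equation}
Take $\varepsilon=1/48$, for which $\sqrt{\delta(\varepsilon)}<0.258$, and take $\sqrt\delta=0.258$. Then $\sqrt\vartheta=e^{-S/32}$ exceeds $0.969$ for $S=1$ and $0.939$ for $S=2$. Finally, $0.711^2/48>1/100$ and $0.681^2/48>1/105$.

\emph{Part (b).} Suppose $\sum_i|F_i|^2\le\Gamma^{-2}$. Replace $F_i$ by $\Gamma F_i$, so that now $S=\Gamma^2$. Fix $T>0$ and put $\varepsilon=T/\Gamma^2$ and $\delta=2\delta(\varepsilon)$. Repeat the argument with
\[
w_i=w_{B,F_i}/c_i+w_{A,F_i}/S,\qquad\text{for which}\quad\int w_i\le2 .
\]
Then (\ref{eq:close}) holds with $2\delta$ in place of $\delta$. Moreover $X=X_0-X_1$, where
\[
X_0=\sqrt\varepsilon\sum_{i\le n}\xi_iAF_i,\qquad\E\|X_0\|^2\le Tn,\qquad\E\|X_1\|^2\le2\delta Tn .
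\]
The vector $X_0$ lies in a fixed subspace of dimension at most $n$. Apply the Gaussian channel bound separately on this subspace and on its orthogonal complement. This replaces (\ref{eq:info}) by
\[
I(\xi'_{\le n};Y)\le\frac n2\log\big(1+T(1+\sqrt{2\delta})^2\big)+\delta Tn .
\]
So (\ref{eq:abel}) holds with $\vartheta=e^{-2\delta T}/(1+T(1+\sqrt{2\delta})^2)$. In terms of the original functions, (\ref{eq:lower}) becomes
\[
R^*\ge T\big(\sqrt\vartheta-\sqrt{2\delta}\big)_+^2\sum_i\|BF_i\|^2 .
\]
The factor depends only on $T$ and $\Gamma$, and tends to $T/(1+T)$ as $\Gamma\to\infty$. Choose $T$ with $T/(1+T)>\kappa$, and then $\Gamma$ large. \qed

\subsection*{Proof of Theorem \ref{thm:kernel}}

With the topology of locally uniform convergence, $\B$ is compact and $A$, $B$ are continuous on it. Cauchy's estimates on a disc slightly larger than $\D$ give $\sup_f\|d_f\|_{\ell^1}<\infty$. Thus every $k_\pi$ is absolutely summable, and hence stable.

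For a linear map $H:\R^N\to L^2(\mu)$, let
\[
\mathcal J(H,\pi)=\int\|Bf-HAf\|^2d\pi(f)+\|H\|_{\rm HS}^2 .
\]
This is the average risk of $HY$, and it depends on $\pi$ only through second moments. Its minimizer in $H$ is
\[
H_\pi=\Big(\int(Bf)(Af)^Td\pi\Big)\Big(I+\int(Af)(Af)^Td\pi\Big)^{-1}.
\]
This is the Gaussian posterior mean for $k_\pi$, and $\mathcal J(H_\pi,\pi)=V(k_\pi)$. Both $H_\pi$ and $V(k_\pi)$ are weakly continuous in $\pi$. So $V(k_\pi)$, which is concave as a minimum of affine functions, has a maximizer $\pi^*$.

Given $\pi$, let $\pi_t=(1-t)\pi^*+t\pi$. Then
\[
V(k^*)\ge\mathcal J(H_{\pi_t},\pi_t)\ge(1-t)V(k^*)+t\mathcal J(H_{\pi_t},\pi).
\]
Dividing by $t$ and letting $t\downarrow0$ gives $\mathcal J(H_{\pi^*},\pi)\le V(k^*)$. Point masses $\pi$ show that $R(\hat G_{k^*})\le V(k^*)$. Conversely, every linear estimator has average risk at least $V(k^*)$ under $\pi^*$. Adding a constant term does not reduce the worst-case risk, because $\B=-\B$. This proves the affine minimaxity and the equality.

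It remains to prove $V(k_\pi)\le100R^*$. By continuity, it suffices to consider $\pi$ with finitely many atoms $f_j$ of mass $\pi_j$. Let $E$ be the row vector with entries $\sqrt{\pi_j}f_j$, let $Q=(AE)^T(AE)$, and put $F=E(I+Q)^{-1/2}$. Then $\sum_i|F_i|^2\le\sum_j\pi_j|f_j|^2\le1$. The Gram matrix of the $AF_i$ is $Q(I+Q)^{-1}\preceq I$. Finally, $(I+Q)^{-1}$ is the posterior covariance of the standard normal weights of $E$, so $\sum_i\|BF_i\|^2=V(k_\pi)$. Proposition \ref{prop:transfer}(a) with $S=1$ completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm:si}}

Identify $f$ with its coefficient sequence. The kernel $k^\SI$ corresponds to independent $\mathcal N(0,\beta)$ coefficients. The matrix $A$ involves only the first $N$ of them. The posterior covariance is the operator
\[
P=(\beta^{-1}I+A^TA)^{-1}
\]
on $\ell^2$, and $C=\beta I-P$ has finitely many nonzero entries. For a matrix $K$, write $K(x,x')=\sum_{t,s}K_{ts}x^t\bar x'^s$. Then $p(z)=\gamma^2|W(z)|^2P(\lambda z,\lambda z)$.

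Let $Z$ be the shift on $\ell^2$, i.e., multiplication by the variable, and let $J$ be the one-step delay on $\R^N$. By (\ref{eq:AB}),
\begin{equation}\label{eq:shift}
AZ=\lambda JA .
\end{equation}

\emph{Part (a).} Fix $z\in\T$. Put $x=\lambda z$, $e=(x^t)_{t\ge0}$ and $h=APe$. The SI estimate of $f(x)$ is $h^TY$. From the definition of $P$, for every complex $\varphi\in\ell^2$,
\begin{equation}\label{eq:ident}
\varphi(x)-h^TA\varphi=\beta^{-1}(Pe)^T\varphi,\qquad
\beta^{-1}\|Pe\|^2+\|h\|^2=P(x,x).
\end{equation}
Let $\chi(\zeta)=\beta/(1-\bar x\zeta)$, so that $\chi(x)=1$ and $\|\chi\|_2^2=\beta$. By (\ref{eq:shift}), $A(\chi f)=\Xi Af$, where
\[
\Xi=\beta\sum_{j<N}\lambda^{2j}z^{-j}J^j,\qquad\|\Xi\|\le1 .
\]
Definition (\ref{eq:avg}) says that $\tilde G(z)=G^0(z)+\gamma W(z)h^T\Xi Y$. Applying (\ref{eq:ident}) to $\varphi=\chi f$ yields
\begin{equation}\label{eq:err}
f(x)-h^T\Xi Y=\beta^{-1}(Pe)^T(\chi f)-h^T\Xi\nu .
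\end{equation}
For $f\in\B$, we have $\|\chi f\|_2^2\le\beta$. The mean square of (\ref{eq:err}) is therefore at most $\beta^{-1}\|Pe\|^2+\|h\|^2=P(x,x)$.

\emph{Part (b).} The upper bounds follow from (a) and Theorem \ref{thm:kernel}, since $\tilde G$ is affine. For the lower bound, (\ref{eq:shift}) and $Z^TZ=I$ give $Z^TP^{-1}Z\preceq P^{-1}$. So $P^{-1/2}ZP^{1/2}$ is a contraction. Its adjoint is one too, which means $ZPZ^T\preceq P$. Hence, for $n\ge1$,
\[
K_n=P-Z^nP(Z^T)^n\quad\text{satisfies}\quad0\preceq K_n\preceq P .
\]
Substituting $P=\beta I-C$ shows that $K_n$ has finitely many nonzero entries and that
\[
K_n(x,x')=\beta\sum_{t<n}(x\bar x')^t-\big(1-(x\bar x')^n\big)C(x,x').
\]
Consequently,
\begin{equation}\label{eq:Kn}
K_n(\zeta,\zeta)=n\beta\quad(|\zeta|=1),\qquad K_n(x,x)=(1-\lambda^{2n})P(x,x)\quad(|x|=\lambda).
\end{equation}
Factor $K_n=\sum_iF_iF_i^T$ with finitely many real polynomials $F_i$. Since $AK_nA^T\preceq APA^T\preceq I$, the Gram matrix of the $AF_i$ is at most $I$. By (\ref{eq:Kn}),
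\[
\sum_i|F_i|^2=n\beta\ \text{ on }\T,\qquad\sum_i\|BF_i\|^2=(1-\lambda^{2n})V(k^\SI).
\]
Take $n=\lfloor1/\beta\rfloor$, so that $\theta=n\beta\in(1/2,1]$. Then $1-\lambda^{2n}\ge1-e^{-\theta}\ge(1-e^{-1})\theta$. Proposition \ref{prop:transfer}(a), applied to $F_i/\sqrt\theta$ with $S=2$, gives
\[
R^*\ge\frac{1-e^{-1}}{105}V(k^\SI)\ge\frac{V(k^\SI)}{170}.
\]

\emph{Part (c).} Let $\theta=-\log(1-\sqrt\kappa)$, $n=\lceil\theta/\beta\rceil$ and $C_\kappa^2=(\theta+1)\Gamma_{\sqrt\kappa}^2$. Repeat the construction in (b) with prior variance $\beta/C_\kappa^2$ in place of $\beta$. Then $\sum_i|F_i|^2=n\beta/C_\kappa^2\le\Gamma_{\sqrt\kappa}^{-2}$, and $\sum_i\|BF_i\|^2\ge\sqrt\kappa\,V(C_\kappa^{-2}k^\SI)$. Apply Proposition \ref{prop:transfer}(b) with $\sqrt\kappa$ in place of $\kappa$. \qed

\subsection*{Proof of Theorem \ref{thm:fixed}}

\emph{Part (a).} We keep the notation of the preceding proof. By (\ref{eq:ident}), the variance of $h^TY$ is at most $P(x,x)$, and
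\[
f(x)-h^TAf=\beta^{-1}\int f(\zeta)P(x,\zeta)\,dm(\zeta).
\]
Now $P(x,\zeta)=K_1(x,\zeta)/(1-x\bar\zeta)$. Since $K_1\succeq0$, the Cauchy--Schwarz inequality and (\ref{eq:Kn}) give $|K_1(x,\zeta)|\le\beta\sqrt{P(x,x)}$. So the bias is at most $\sqrt{P(x,x)}$ times
\[
\int\frac{dm(\zeta)}{|1-\lambda\zeta|}=\sum_{j\ge0}\binom{2j}{j}^216^{-j}\lambda^{2j}\le1+\sum_{j\ge1}\frac{\lambda^{2j}}{\pi j}=\Lambda .
\]
The second claim follows from Theorem \ref{thm:si}(b).

\emph{Part (b).} Let $u$ be an impulse of height $a$, and let $\mathsf K_N$ be the leading $N\times N$ block of $k$. The estimate has mean
\[
\sum_{s<N}k(\cdot,s)\big[(\mathsf K_N+a^{-2}I)^{-1}(g(0),\dots,g(N-1))^T\big]_s .
\]
Put $n=\lfloor1/\beta\rfloor$.

Suppose first that $\mathsf K_n$ is singular. A small multiple of a null vector defines a nonzero polynomial $G\in\G$. By positive semidefiniteness, the mean estimate for this $G$ is zero for all $N\ge n$. Take a point mass at some $z$ with $G(z)\neq0$. Then $R(\hat G_k)\ge|G(z)|^2$, while $0<R^*\le p(z)\le N/a^2+\lambda^{2N}$. The ratio is unbounded.

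Otherwise, take $N=n$ and let $a\to\infty$. The mean tends in $\ell^1$ to $\Pi G$, where $\Pi$ is linear, depends only on the first $n$ coefficients, and reproduces them. We extend $\Pi$ to complex coefficients and use the classical averaging argument for Fourier projections. With $G_\theta(z)=G(e^{i\theta}z)$,
\begin{equation}\label{eq:average}
\frac1{2\pi}\int_0^{2\pi}(\Pi G_\theta)(e^{-i\theta})\,d\theta=\sum_{t<n}g(t).
\end{equation}
Take $G(z)=f(\lambda z)$ with Fej\'er's polynomial $f(\zeta)=\frac14\sum_{j=1}^n(\zeta^{n-j}-\zeta^{n+j})/j$. It belongs to $\B$ because $|\sum_{j\le n}\sin(j\theta)/j|<2$ \cite{Zygmund}. Since $\lambda^{2(n-1)}\ge(1-1/n)^{n-1}\ge1/e$, the right side of (\ref{eq:average}) is at least
\[
\tfrac14\lambda^{n-1}\log(n+1)\ge\tfrac17\log(1/\beta).
\]
Splitting the coefficients into real and imaginary parts gives $G_\theta=G_1+iG_2$ with $G_1,G_2\in\G$. So some $G'\in\G$ and $z\in\T$ satisfy $|(\Pi G')(z)|\ge\frac1{14}\log(1/\beta)$. As $|G'(z)|\le1$, the limiting bias at $z$ is at least $\frac1{14}\log(1/\beta)-1$. For the unit point mass at $z$, the zero estimator shows that $R^*\le1$. \qed

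\subsection*{Proof of Corollary \ref{cor:dc}}

The class is (\ref{eq:class}) with $G^0=0$, $W=1/(1-\lambda\rho z)$ and $\psi(z)=\lambda z$. As shown in \cite{Chen18}, the DC process satisfies $g(0)\sim\mathcal N(0,c)$ and
\[
g(t)=\lambda\rho\,g(t-1)+\sqrt{c(1-\rho^2)}\,\lambda^tw(t),\qquad t\ge1,
\]
with $w$ standard white Gaussian noise. In terms of $f$, this is the SI prior plus an independent random constant of variance $\beta\rho^2/(1-\rho^2)\le1$. Posterior variance is monotone in the prior covariance, so $p\le p_{k^{\rm DC}}$.

For an upper bound, evaluate the error (\ref{eq:err}) under the DC prior. As $\|\chi\|_\infty=1+\lambda\le2$, the white part of $f$ contributes at most $4\beta^{-1}\|Pe\|^2$ to the mean square. The constant contributes at most $\beta^{-1}\|Pe\|^2$, and the noise at most $\|h\|^2$. By (\ref{eq:ident}), $p_{k^{\rm DC}}\le5p$. The claim follows from Theorem \ref{thm:si}(b). \qed

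\end{document}
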